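# A TELESCOPING PROOF OF THE PERFORMANCE BOUND FOR RESTLESS BANDITS WITH DELAYED-DIFFUSED EXTERNALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the performance guarantee of the Propagation-Adjusted Index (PAI), a policy for restless bandits whose activations spread through a network over time. The existing proof passes through a chain of approximations to the optimal action advantage. We give a direct proof consisting of one comparison of scores and one classical telescoping sum. It uses no Bellman optimality equation, contraction estimate, or auxiliary lemma. The argument recovers the full theorem with explicit constants and shows that its sensitivity-drift term can be deleted. It also saves a factor $2/(1-\gamma)$ on the decomposition error, where $\gamma$ is the discount factor. A three-state example shows that the resulting coefficient is optimal.

## 1 INTRODUCTION

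Restless multi-armed bandits (RMABs) describe the repeated allocation of a limited budget among evolving arms. They are commonly controlled by scoring each arm and activating the highest scorers (Whittle, 1988). In networked variants, an activation also affects other arms (Ou et al., 2022; Herlihy & Dickerson, 2023). Anonymous (2027), henceforth the *source paper*, models delayed effects of this kind as Delayed-Diffused Externality RMABs (DDE-RMABs) and proposes PAI to control them. Its main result, Theorem 2, bounds the loss of PAI in terms of the errors made in constructing the score.

That proof is organized around the **optimal value function**. It bounds the distance from this function to an additive surrogate, transfers the estimate to action advantages, and converts the result back into a loss of value. This takes five steps and three auxiliary results, and it multiplies the surrogate's error by the effective horizon twice.

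Two lines of work on general decision processes are relevant. One bounds the loss of a greedy policy by the distance from its value estimate to the optimum (Singh & Yee, 1994). The source paper's argument is of this type. The other works with the Bellman residual of the estimate (Williams & Baird, 1994; Munos, 2007), which can be summed along a trajectory (Ng et al., 1999; Xie & Jiang, 2020). The second line suggests our question:

> *Does the PAI guarantee follow directly from the definitions of its error terms, without approximating the optimal value function?*

It does. Both residuals in the theorem describe a single function, the reward shaped by the surrogate. One says that the score nearly orders actions by shaped reward. The other says that the best shaped reward is nearly zero in every state. Our contributions are as follows.

- **A two-step proof.** We show that PAI nearly maximizes the shaped reward at each decision, and then sum over time. The summation technique is classical. Our contribution is the direct reduction of the PAI theorem to it.
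- **A stronger conclusion.** All constants are explicit, and no assumption on sensitivity drift is needed.
- **An optimal decomposition coefficient.** The surrogate's Bellman residual enters with coefficient $2\gamma/(1-\gamma)$, which cannot be lowered in general.

## 2 DDE-RMABs

We recall the model of the source paper.

**States, actions, and budget.** There are $N$ arms. A state $X=(s,z)$ lists their intrinsic states $s_i\in\mathcal S_i$ and exposures $z_i\ge0$. Actions belong to $\mathcal A_M=\{a\in\{0,1\}^N:\sum_i a_i\le M\}$.

**Delayed exposure dynamics.** For a nonnegative matrix $P$, a persistence factor $\alpha\in[0,1)$, and injections $\beta(s)=(\beta_i(s_i))_i$, the exposures satisfy

$$z^{t+1}=\alpha P^\top z^t+\beta(s^t)\odot a^t,$$

where $\odot$ is the entrywise product. Given the past and the current action, the states $s_i^{t+1}$ are drawn independently from kernels $\mathbb P_i(\cdot\mid s_i^t,a_i^t,z_i^t)$.

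**Objective.** With $R(X,a)=\sum_i r_i(s_i,a_i,z_i)$ and $\gamma\in(0,1)$, set

$$V^\pi(X^0)=\mathbb E^\pi\sum_{t\ge0}\gamma^tR(X^t,a^t),\qquad V^\star(X^0)=\sup_\pi V^\pi(X^0).$$

Policies may be randomized and history dependent. All functions and selection rules are taken to be measurable.

## 3 PROPAGATION-ADJUSTED INDEX

### 3.1 THE IDEAL SCORE

PAI starts from an additive value surrogate $W(s,z)=\sum_i\widetilde V_i(s_i,z_i)$, which supplies two quantities for each arm. The sensitivity $\nu_i$ is the derivative of $\widetilde V_i$ in $z_i$, or a chosen subgradient or finite-difference slope. The local advantage $\Delta_i$ is the active-minus-passive difference of

$$r_i(s_i,a_i,z_i)+\gamma\,\mathbb E[\widetilde V_i(s_i',\bar z_i')\mid s_i,z_i,a_i],$$

where $\bar z_i'$ is a baseline next exposure that omits the current injection. For a weight $\kappa\ge0$, the ideal score vector at $X$ is

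$$I=\Delta+\kappa\Psi,\qquad \Psi=\gamma\,\beta(s)\odot\sum_{\tau\ge0}(\gamma\alpha P)^\tau\nu. \tag{1}$$

### 3.2 THE IMPLEMENTED POLICY

The policy $\pi_{\rm PAI}$ uses an estimate $\widehat\nu$ and stops the series at depth $H\ge0$. It plays

$$\widehat a\in\arg\max_{a\in\mathcal A_M}\langle a,\widehat I\rangle,\qquad \widehat I=\Delta+\kappa\gamma\,\beta(s)\odot\sum_{\tau=0}^{H}(\gamma\alpha P)^\tau\widehat\nu. \tag{2}$$

Ties may be broken arbitrarily, and $\widehat\nu$ may depend on the history.

## 4 THEORETICAL ANALYSIS

This section states the guarantee and relates it to the original. The complete proof is in Appendix B.1.

**Proof roadmap.** Define the shaped reward and its maximum by

$$d(X,a)=R(X,a)+\gamma\,\mathbb E[W(X')\mid X,a]-W(X),\qquad m(X)=\max_{a\in\mathcal A_M}d(X,a), \tag{3}$$

where $X'$ follows the true dynamics. The Bellman residual $\mathcal TW-W$ of the surrogate is $m$. The activation advantage induced by the surrogate is $A_{\rm add}(X,a)=d(X,a)-d(X,0)$. The source paper's two residuals are therefore

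$$\mathcal E_{\rm dec}=\sup_X|m(X)|,\qquad \mathcal E_{\rm act}(\kappa)=\sup_{X,\,a\in\mathcal A_M}\bigl|d(X,a)-d(X,0)-\langle a,I(X)\rangle\bigr|. \tag{4}$$

No action earns more than $m$ in shaped reward, and we show that PAI earns nearly $m$. Shaping shifts the returns of all policies by the same amount, so it remains only to sum over time.

**Standing assumptions.** The functions $R$ and $W$ are bounded, $\|P\|_\infty\le1$, and at every decision

$$0\le\beta_i(s_i)\le\beta_{\max},\qquad \|\nu\|_\infty\le\nu_{\max},\qquad \|\widehat\nu-\nu\|_\infty\le\eta_\nu .$$

The source paper uses all of these. Boundedness of $W$ is implicit there: rearranging its Eq. A.10 requires $\|V^\star-W\|_\infty<\infty$.

**Theorem 1 (End-to-end PAI performance bound).** *Under the standing assumptions, let*

$$\delta=2\mathcal E_{\rm act}(\kappa)+2\kappa M\,\frac{\gamma\beta_{\max}}{1-\gamma\alpha}\Bigl(\nu_{\max}(\gamma\alpha)^{H+1}+\eta_\nu\Bigr).$$

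*Then every initial state $X^0$ satisfies*

$$V^\star(X^0)-V^{\pi_{\rm PAI}}(X^0)\le\frac{2\gamma\,\mathcal E_{\rm dec}+\delta}{1-\gamma}. \tag{5}$$

*In particular, for every $\eta_\ell\ge0$, the loss is at most*

$$\frac1{1-\gamma}\left[C_1\mathcal E_{\rm dec}+C_2\mathcal E_{\rm act}(\kappa)+\frac{\gamma\beta_{\max}}{1-\gamma\alpha}\left(C_3\nu_{\max}(\gamma\alpha)^{H+1}+C_4\eta_\nu+\frac{C_4\eta_\ell}{1-\gamma\alpha}\right)\right] \tag{6}$$

*with $C_1=2\gamma$, $C_2=2$, and $C_3=C_4=2\kappa M$.*

Eq. 6 is Theorem 2 of the source paper. As that theorem requires, the constants do not depend on $H$, $\eta_\nu$, or the sensitivity drift rate $\eta_\ell$.

**Comparison of constants.** The source paper leaves its constants unspecified. Its estimate $\|V^\star-W\|_\infty\le\mathcal E_{\rm dec}/(1-\gamma)$ gives an advantage error of at most $2\gamma\mathcal E_{\rm dec}/(1-\gamma)$, which its greedy step doubles. That route yields $C_1=4\gamma/(1-\gamma)$, with the same $C_2,C_3,C_4$ as above. At the discount $\gamma=0.99$ used in its experiments, Theorem 1 lowers $C_1$ from $396$ to $1.98$.

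**Scope.** The drift term is unnecessary because $\mathcal E_{\rm act}$ is already defined through the frozen sensitivity in Eq. 1. Appendix B.2 shows that Eq. 6 also holds if this residual is defined through future sensitivities.

Only states reachable from $X^0$ enter the proof, so $W$ need only be bounded on them. For finite sets $\mathcal S_i$, this follows from the source paper's explicit assumptions that $\|P^\top\|_\infty\le1$ and that $W$ is Lipschitz in $z$. Indeed, $Z=\max\{\|z^0\|_\infty,\beta_{\max}/(1-\alpha)\}$ satisfies $\alpha Z+\beta_{\max}\le Z$, so exposures remain in $[0,Z]^N$.

## 5 EXAMPLES

Two exact examples mark the limits of Theorem 1. In both, $N=M=1$, $\beta_{\max}=0$, and nothing depends on exposure. Hence $\widehat I=I=\Delta$ and $\mathcal E_{\rm act}(\kappa)=\delta=0$.

**The coefficient $2\gamma$ is optimal.** Take $W=0$, an initial state, and two absorbing states paying $+1$ and $-1$ per period. At the initial state, passivity pays $0$ and leads to the good state. Activation pays $\varepsilon\in(0,1)$ and leads to the bad state. Then $\mathcal E_{\rm dec}=1$. PAI activates and loses at least $2\gamma/(1-\gamma)-\varepsilon$. Letting $\varepsilon\to0$ shows that no $C_1<2\gamma$ works for all instances. The corresponding tightness for general decision processes is due to Williams & Baird (1994).

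**The surrogate needs a growth condition.** Take states $0,1,2,\dots$ and start at $0$. There, passivity pays $0$ and stays put, while activation pays $-1$ and leads to $1$. Each state $k\ge1$ pays $0$ and leads to $k+1$. The unbounded surrogate with $W(0)=1$ and $W(k)=2\gamma^{-k}$ for $k\ge1$ has $m\equiv0$, so Eq. 6 vanishes for any constants. However, $\Delta(0)=1-\gamma>0$, so PAI activates and loses $1$. Boundedness therefore cannot simply be omitted, here or in the source paper.

## 6 CONCLUSION

The PAI guarantee follows from two facts: PAI nearly maximizes a shaped reward, and shaping preserves differences between returns. Proving these directly removes the chain of approximations to the optimal advantage. It also removes the drift term and one horizon factor on the decomposition error.

## A RELATED WORK

**Residual bounds and telescoping.** Bounds on discounted values in terms of Bellman residuals go back at least to MacQueen (1966) and Porteus (1971). For $\delta=0$, Eq. 5 is the greedy-policy bound of Williams & Baird (1994). Errors in the greedy step are treated by Scherrer et al. (2012), among others. Eq. 9 below is the identity behind potential-based shaping (Ng et al., 1999). When $W$ is a policy's value function, it is the performance difference lemma (Kakade & Langford, 2002). The closest argument to our Step 2 is that of Xie & Jiang (2020, Lemma 1 and Theorem 2), who also use telescoping to avoid a second horizon factor. We claim no novelty for these general principles.

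**Other routes to the PAI bound.** The source paper contains the only earlier proof of this theorem that we know. For stationary PAI, the general results above can also be adapted. Both adaptations below need the score estimate in Eq. 7, followed by work that our proof avoids.

- A contraction argument uses the fixed-point equations for $V^\star$ and $V^{\pi_{\rm PAI}}$ to bound the distance from each to $W$. A further Bellman step then gives Eq. 5.
- The theorem of Xie & Jiang concerns exactly greedy policies. Applying it requires an auxiliary action-value function, such as $W(X)+d(X,0)+\langle a,\widehat I\rangle$, and an estimate of that function's own Bellman residual. The triangle inequality bounds this residual by $\gamma\mathcal E_{\rm dec}+(1+\gamma)\delta/2$, which gives Eq. 5 with $(1+\gamma)\delta$ in place of $\delta$.

## B DETAILED PROOFS

### B.1 PROOF OF THEOREM 1

*Proof.* **Step 1: one decision.** Suppose PAI plays $\widehat a$ at state $X$. Subtracting Eq. 2 from Eq. 1 gives

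$$I-\widehat I=\kappa\gamma\,\beta(s)\odot\Bigl[\sum_{\tau=0}^{H}(\gamma\alpha P)^\tau(\nu-\widehat\nu)+\sum_{\tau>H}(\gamma\alpha P)^\tau\nu\Bigr].$$

Since $\|P^\tau\|_\infty\le1$, summing the geometric series yields

$$\|I-\widehat I\|_\infty\le\frac{\kappa\gamma\beta_{\max}}{1-\gamma\alpha}\Bigl(\eta_\nu+\nu_{\max}(\gamma\alpha)^{H+1}\Bigr). \tag{7}$$

For every $a\in\mathcal A_M$,

$$d(X,a)-d(X,\widehat a)\le2\mathcal E_{\rm act}(\kappa)+\langle a-\widehat a,I\rangle\le2\mathcal E_{\rm act}(\kappa)+\langle a-\widehat a,I-\widehat I\rangle\le\delta.$$

The first inequality applies Eq. 4 to $a$ and to $\widehat a$. The second holds because $\widehat a$ maximizes $\langle\cdot,\widehat I\rangle$. The third uses $\|a-\widehat a\|_1\le2M$ and Eq. 7. Maximizing over $a$, we obtain

$$d(X,\widehat a)\ge m(X)-\delta. \tag{8}$$

**Step 2: sum over time.** Under any policy $\pi$, Eq. 3 and the tower property give

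$$\gamma^t\,\mathbb E^\pi d(X^t,a^t)=\gamma^t\,\mathbb E^\pi R(X^t,a^t)+\gamma^{t+1}\,\mathbb E^\pi W(X^{t+1})-\gamma^t\,\mathbb E^\pi W(X^t).$$

Sum over $t\ge0$. The series converge absolutely because $R$ and $W$ are bounded, and the $W$ terms telescope:

$$V^\pi(X^0)-W(X^0)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi d(X^t,a^t). \tag{9}$$

Every policy has $d(X^t,a^t)\le m(X^t)$, while PAI satisfies Eq. 8. Keeping $m(X^0)$ and using $|m(X^t)|\le\mathcal E_{\rm dec}$ for $t\ge1$, we get

$$\begin{aligned}
V^\pi(X^0)-W(X^0)&\le m(X^0)+\frac{\gamma\mathcal E_{\rm dec}}{1-\gamma},\\
V^{\pi_{\rm PAI}}(X^0)-W(X^0)&\ge m(X^0)-\frac{\gamma\mathcal E_{\rm dec}+\delta}{1-\gamma}.
\end{aligned}$$

Subtracting and taking the supremum over $\pi$ proves Eq. 5. Adding the nonnegative $\eta_\ell$ term gives Eq. 6. □

### B.2 OPTIONAL CONSEQUENCE: DRIFTING SENSITIVITIES

Suppose the action residual is instead measured against

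$$\Psi_{\rm true}=\gamma\,\beta(s)\odot\sum_{\tau\ge0}(\gamma\alpha P)^\tau\nu^{t+\tau},\qquad \|\nu^{t+\tau}-\nu^t\|_\infty\le\eta_\ell\tau,$$

and call it $\mathcal E'_{\rm act}(\kappa)$. Since $\|\Psi_{\rm true}-\Psi\|_\infty\le\gamma\beta_{\max}\eta_\ell\sum_{\tau\ge0}\tau(\gamma\alpha)^\tau$, the triangle inequality gives

$$\mathcal E_{\rm act}(\kappa)\le\mathcal E'_{\rm act}(\kappa)+\frac{\kappa M\gamma\beta_{\max}\eta_\ell}{(1-\gamma\alpha)^2}.$$

Substituting into Eq. 5 yields Eq. 6 with $\mathcal E'_{\rm act}$ in place of $\mathcal E_{\rm act}$ and the same constants. □

## C LIMITATIONS

Like the original theorem, Theorem 1 bounds the loss in terms of $\mathcal E_{\rm dec}$ and $\mathcal E_{\rm act}$ without asserting that they are small. The source paper estimates them separately through graph quantities in its Eqs. 8 and 9. Those estimates are not part of its Theorem 2, and we neither use nor prove them.

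The second estimate needs care, since it would force $\mathcal E_{\rm act}(1)=0$ whenever $\nu$ is constant. Take $N=M=1$, one intrinsic state, zero rewards, $P=\beta=1$, $\alpha>0$, and $W(z)=z$ on the invariant interval $[0,1/(1-\alpha)]$. Then $\nu\equiv1$, $\Delta=0$, $A_{\rm add}(X,1)=\gamma$, and $\Psi=\gamma/(1-\gamma\alpha)$. Hence $\mathcal E_{\rm act}(1)=\gamma^2\alpha/(1-\gamma\alpha)>0$. This example does not affect Theorem 1.
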